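\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Distributed multi-time-scale methods:\\ accelerated consensus under time-varying delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
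We study consensus and distributed optimization over a fixed network whose links have different delays. Each delay may vary arbitrarily in time below a known bound. The nodes update at a common rate from the last values they received, without time stamps and without waiting.

We show that acceleration survives in this setting, up to one logarithmic factor, if every variable is averaged over its own past on logarithmically many time scales. For smooth strongly convex costs with condition number $\kappa$ on an undirected graph, a time-invariant proximal iteration converges to the exact optimum with time constant $O(S\log S)$, where $S=\sqrt{\kappa}\,T_{\Gcal}+D$. Here $D$ is the largest delay bound, and $T_{\Gcal}$ is the inverse square root of a normalized Laplacian eigenvalue in which each link is charged only for its own delay. The tuning uses bounds on these quantities. For clusters of comparable size with delay radius $R$, whose leaders have delay bound $\tau$ and spectral gap $1-\delta_C$, suitable weights give $T_{\Gcal}=O(R+\tau/\sqrt{1-\delta_C})$.

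These rates follow from a passivity theorem for monotone problems with an error bound. For that wider class, and among methods built from scalar time-invariant filters, we prove that the logarithmic factor is necessary and that any fixed number of time scales loses a polynomial factor.
\end{abstract}

\section{Introduction}
Many multi-agent systems are made of clusters. Links inside a cluster are fast, while links between clusters are slow and their latency fluctuates. Robot teams coordinated across continents are one example \cite{Funada}. The basic quantitative question for such a network is how much of its convergence speed must be given up to the delays.

Pham, Doan and Nguyen \cite{PDN} approached this question with two time scales, a fast one for the followers and a slow one for the cluster leaders. Suppose that the leaders have a constant delay $\tau$ and spectral gap $1-\delta_C$. Whatever the step size, the time constant in their bound is at least $4\delta_C\tau/(1-\delta_C)^2$. They also observed that the passivity-based treatment of delays \cite{AS,Funada} gives stability without a rate, and suggested that passivity may be unsuited to finding one.

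With synchronous rounds, Chebyshev acceleration needs only the inverse square root of the spectral gap, and this is optimal in the worst case \cite{Scaman}. However, every round waits for the slowest link. Even, Hendrikx and Massouli\'e \cite{EHM} obtained rates that depend on the individual link delays. Their rates are not accelerated, and their algorithm holds each message until its delay bound has elapsed. Acceleration is also known for instantaneous exchanges at random times \cite{Cont} and for slowly varying graphs \cite{Dvin}, while it is impossible for arbitrarily switching graphs \cite{Kovalev}.

Less is known when the nodes simply use stale values, as in the partially asynchronous model \cite{BT}. The classical results concern gradient maps and maps that are nonexpansive in the maximum norm \cite{BT,TBT}. The methods in \cite{ARock,A2BCD} draw the updated block at random, independently of the delays, and the method in \cite{CE} has a global coordination step. For second-order Richardson iterations, the accelerating parameters lie outside the range in which asynchronous convergence is guaranteed \cite{CFS}. We know of no earlier time-invariant iteration, sending one vector per link direction and step, that has an accelerated rate under adversarial time-varying delays.

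\textbf{Contribution.}
We give such an iteration. It is a forward--backward step taken from a weighted average of past iterates, in which the weight of an iterate decays like the inverse square of its age. For a monotone problem with error bound constant $\theta$, measured in a norm that reflects the delay bounds, the time constant is $O(S\log S)$ with $S=2+1/\theta+D$ (Theorem \ref{thm:main}). On this class of problems, no method built from scalar time-invariant filters avoids the logarithm. Moreover, a polylogarithmic loss requires $\Omega(\log(1/\theta)/\log\log(1/\theta))$ time scales (Theorem \ref{thm:lower}). For averaging and strongly convex optimization on a fixed undirected graph, we obtain the square-root speedup of \cite{Scaman} together with the link-by-link delay dependence of \cite{EHM}, up to the logarithm (Theorem \ref{thm:net}). We also treat clustered networks and fixed directed graphs. We do not claim that the logarithm is necessary for consensus itself.

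The proof is a passivity argument, and several of its tools are classical. We use a multiplier of Zames--Falb type \cite{ZF} with exponential weights as in \cite{BLR}. We bound a varying delay by the increments of its input, as in \cite{KL}, and treat the slowest scale as an inexact proximal point method \cite{Rock}. Averaging past iterates goes back to \cite{Mann}. Banks of relaxation filters are used in seismology to obtain a loss proportional to frequency \cite{LAK}. The new point is that this loss, tested against an inverse-square multiplier, absorbs arbitrary bounded delays for every monotone operator.

Section \ref{sec:alg} describes the model and the method. Section \ref{sec:main} contains the general upper and lower bounds, and Section \ref{sec:net} applies the upper bound to networks.

\section{Distributed multi-time-scale methods}\label{sec:alg}
Let the state $z=(z_p)$ consist of finitely many blocks, each in a Euclidean space with norm $|\cdot|$ and each stored at one node. The nodes seek a solution of
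\begin{equation}\label{eq:prob}
0\in A_p(z_p)+F_p(z)\qquad\text{for all }p .
\end{equation}
The operator $A_p$ is local and may be set-valued, while $F_p$ couples the blocks. At time $k$, block $p$ can evaluate $F_p$ only at the stale vector
\[
z^{p}(k)=\big(z_{p'}(k-\tau_{pp'}(k))\big)_{p'},\qquad 1\le \tau_{pp'}(k)\le D_{pp'}\le D .
\]
The integer delays $\tau_{pp'}(k)$ are unknown and otherwise arbitrary. Messages may thus be lost or reordered, and links may fail for a while, as long as the value in use is at most $D_{pp'}$ steps old.

The method has weights $M_p>0$, an integer $J\ge0$ and a slow step size $\beta\in[0,1)$. We write
\[
\gamma_j=2^{-j}\quad(0\le j\le J),\qquad \gamma=\gamma_J,\qquad \ell=J+1,\qquad \eta_p=\frac1{200M_p}.
\]

\begin{algorithm}[h]
\textbf{Initialization:} Choose $z(0)$ in the domain of $A=(A_p)$. Set $z(k)=z(0)$ for $k<0$ and $s_0(1)=\dots=s_J(1)=y(1)=z(0)$.

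\For{$k=1,2,\dots$ and each block $p$}{
\vspace{-2ex}
\begin{align}
\bar z_p(k)&=\tfrac12\Big(\textstyle\sum_{j=0}^J\gamma_j s_{j,p}(k)+\gamma\, y_p(k)\Big),\label{eq:avg}\\
z_p(k)&=(I+\eta_pA_p)^{-1}\big(\bar z_p(k)-\eta_pF_p(z^p(k))\big),\label{eq:step}\\
s_{j,p}(k+1)&=(1-\gamma_j)s_{j,p}(k)+\gamma_j z_p(k),\qquad 0\le j\le J,\label{eq:bank}\\
y_p(k+1)&=(1-\beta)y_p(k)+\beta z_p(k).\label{eq:slow}
\end{align}
}
\caption{Multi-time-scale method under time-varying delays}\label{alg}
\end{algorithm}

Since $\sum_j\gamma_j+\gamma=2$, the point $\bar z_p(k)$ is a convex combination of past values of the same block. The averages $s_j$ give $z_p(k-h)$ a total weight of order $h^{-2}$ for $h\le1/\gamma$. The slowest average $y$ acts as a moving anchor. Only $z_p$ is transmitted, and each block stores $\ell+1$ averages.

\section{Main results}\label{sec:main}
We work with the inner product $\langle z,z'\rangle=\sum_pM_p\,z_p^Tz'_p$ and its norm $\|\cdot\|$. Let $\Tcal$ be the operator with blocks $M_p^{-1}(A_p+F_p)$, let $Z^*$ be the solution set of \eqref{eq:prob}, and fix any $r_0\in\Tcal(z(0))$.

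\begin{assump}\label{as:mono}
Each $A_p$ is maximal monotone, $A+F$ is monotone, and $Z^*\neq\emptyset$. There are constants $L_{pp'}\geq 0$ such that $|F_p(z)-F_p(z')|\le\sum_{p'}L_{pp'}|z_{p'}-z'_{p'}|$.
\end{assump}

\begin{assump}\label{as:delay}
The matrix $\big[L_{pp'}D_{pp'}/\sqrt{M_pM_{p'}}\big]$ has spectral norm at most $1$, and $\gamma\le1/D$.
\end{assump}

\begin{assump}\label{as:eb}
There is $\theta>0$ such that $\|r\|\ge\theta\dist(z,Z^*)$ whenever $r\in\Tcal(z)$.
\end{assump}

Assumption \ref{as:delay} only restricts the parameters. By the Cauchy--Schwarz inequality, its first part holds under the local rule
\begin{equation}\label{eq:local}
M_p\ge\max\Big\{\textstyle\sum_{p'}L_{pp'}D_{pp'},\ \sum_{p'}L_{p'p}D_{p'p}\Big\}.
\end{equation}
If $c$ is a Lipschitz constant of $F$, then $A+(F+cI)$ is maximal monotone, so $A+F+(c+1)I$ is onto. By Minty's theorem \cite{BC}, the monotone operator $A+F$ is maximal. Hence $\Tcal$ is maximal monotone for $\langle\cdot,\cdot\rangle$, and $Z^*$ is closed.

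Let $q$ denote the shift, $(qv)(k)=v(k-1)$, and let $\Delta=1-q$. By \eqref{eq:bank}, $\sum_j\gamma_j(z-s_j)=g(q)z$, where
\[
g(q)=\sum_{j=0}^J\gamma_j\,\frac{1-q}{1-(1-\gamma_j)q}.
\]
Therefore \eqref{eq:avg} and \eqref{eq:step} can be written as
\begin{equation}\label{eq:sys}
100\,g(q)z+100\gamma(z-y)+r=w,\qquad r(k)\in\Tcal(z(k)),
\end{equation}
where $w_p(k)=M_p^{-1}\big(F_p(z(k))-F_p(z^p(k))\big)$ is the error caused by the delays. For $k\le0$ we set $y(k)=z(0)$ and $r(k)=w(k)=r_0$. Then \eqref{eq:sys} holds for all integers $k$.

Throughout the three lemmas below we fix
\[
0<\eps\le\frac{\gamma}{10\ell},\qquad \rho=\sqrt{1-\eps}.
\]
Bernoulli's inequality gives
\begin{equation}\label{eq:bern}
\rho^{-2h}\le10/9\qquad(0\le h\le1/\gamma).
\end{equation}
For sequences, put $\langle v,v'\rangle_{[K]}=\sum_{k\le K}\rho^{-2k}\langle v(k),v'(k)\rangle$, with norm $\|v\|_{[K]}$. For finite $K$, this norm is finite whenever $v$ is constant for $k\le0$. By Parseval's identity, $\|v\|_{[\infty]}^2=\oint\|\hat v\|^2$, where $\hat v(q)=\sum_kv(k)q^k$ and $\oint$ is the mean over the circle $|q|=1/\rho$.

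Let $H$ be a real power series with radius of convergence larger than $1/\rho$. The series $g$ and $g/(1-q)$ qualify, since $1-\gamma<\rho$. Replacing $v$ by zero after time $K$ does not change $Hv$ up to time $K$, so
\begin{equation}\label{eq:causal}
\|Hv\|_{[K]}\le\max_{|q|=1/\rho}|H|\;\|v\|_{[K]},\qquad
\langle v,Hv\rangle_{[K]}\ge\min_{|q|=1/\rho}\re H\;\|v\|_{[K]}^2 .
\end{equation}

The first lemma says that the memory dissipates in proportion to frequency, while its size exceeds the frequency by a factor of order $\ell$ at most. It also introduces the multiplier.

\begin{lem}\label{lem:filter}
For $|q|=1/\rho$, let $\sigma=|1-q|$, $\sigma_*=\max\{\sigma,\gamma\}$ and $\Lambda=\sum_{h=1}^{1/\gamma}h^{-2}|1-q^h|^2$. Then
\[
\re g+\gamma\ge\frac{\sigma_*}{6},\qquad |g|\le1.1\,\ell\sigma,\qquad
\frac{2\sigma^2}{5\sigma_*}\le\Lambda\le\frac{5\sigma^2}{\sigma_*}.
\]
\end{lem}

\begin{proof}
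Put $x=1/q-1$. Then $|x|=\rho\sigma\le2$, $2\re x=-\eps-|x|^2$ and $g=\sum_j\gamma_jx/(x+\gamma_j)$. Moreover,
\[
|x+\gamma_j|^2=(1-\gamma_j)|x|^2+\gamma_j(\gamma_j-\eps)\in\big[0.9\gamma_j^2,\ |x|^2+\gamma_j^2\big].
\]
This gives the bound on $|g|$, and also
\[
\re\frac{\gamma_jx}{x+\gamma_j}
=\gamma_j\frac{(1-\gamma_j/2)|x|^2-\gamma_j\eps/2}{|x+\gamma_j|^2}
\ge\frac{\gamma_j|x|^2}{2(|x|^2+\gamma_j^2)}-\eps .
\]
The terms $-\eps$ sum to at least $-\gamma/10$, which settles the first claim when $\sigma\le\gamma$. When $\sigma>\gamma$, we have $\gamma/2\le|x|\le2$, so some $\gamma_j$ lies in $[|x|/2,2|x|]$. For this $j$ the last fraction is at least $|x|/5\ge\sigma/6$.

Next, \eqref{eq:bern} gives $|1-q^h|^2\le\frac{10}9\min\{h^2\sigma^2,4\}$. Since $\int_0^\infty\min\{\sigma^2,4/t^2\}\,dt=4\sigma$, we get $\Lambda\le\frac{10}9\min\{\sigma^2/\gamma,4\sigma\}\le5\sigma^2/\sigma_*$.

Finally, write $q=\rho^{-1}e^{\ii\omega}$ with $|\omega|\le\pi$. If $h|\omega|\le\pi$, then
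\[
|1-q^h|^2=(\rho^{-h}-1)^2+4\rho^{-h}\sin^2(h\omega/2)\ge\frac4{\pi^2}h^2\sigma^2 .
\]
As $\sigma\ge2|\omega|/\pi$, the number of such $h\le1/\gamma$ is at least $\min\{1/\gamma,\pi/(2|\omega|)\}\ge1/\sigma_*$. The lower bound on $\Lambda$ follows.
\end{proof}

The next lemma is the key step. The gain from the error $w$ to the increments $\Delta z$ is bounded by a small constant that depends on neither $\Tcal$ nor $\gamma$.

\begin{lem}\label{lem:gain}
Under Assumption \ref{as:mono}, for every $K\ge0$,
\[
\|\Delta z\|_{[K]}\le\tfrac14\|w\|_{[K]}+25\|\Delta y\|_{[K]} .
\]
\end{lem}

\begin{proof}
The claim involves only times $k\le K$, so we may change the sequences afterwards. For $k>K$, set $w(k)=0$ and $y(k)=y(K)$, and define $z(k)$ and $r(k)$ by \eqref{eq:sys}. This is possible because the coefficient of $z(k)$ there is $200$ and $\Tcal$ is maximal monotone. By maximality there is also a point $z^\circ$ with $r^\circ:=100\gamma(y(K)-z^\circ)\in\Tcal(z^\circ)$. Put
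\[
\tilde z=z-z^\circ,\qquad \tilde r=r-r^\circ,\qquad v=w+100\gamma\,(y-y(K)).
\]
Since $g(1)=0$, we have
\begin{equation}\label{eq:inc}
100(g+\gamma)\tilde z+\tilde r=v .
\end{equation}

We first check that all norms are finite. The sequence $v$ vanishes after time $K$. Monotonicity gives $\langle\tilde z(k),\tilde r(k)\rangle\ge0$. By \eqref{eq:causal} and Lemma \ref{lem:filter}, for every $K'$,
\[
\tfrac{100}{6}\gamma\,\|\tilde z\|_{[K']}^2\le\langle\tilde z,v\rangle_{[K']}\le\|\tilde z\|_{[K']}\|v\|_{[\infty]}.
\]
Thus $\|\tilde z\|_{[\infty]}<\infty$, and then $\|\tilde r\|_{[\infty]}<\infty$ by \eqref{eq:inc}.

Now apply monotonicity to the pairs of times $k$ and $k-h$. This gives
\[
\big\langle(1-q^h)\tilde z,(1-q^h)\tilde r\big\rangle_{[\infty]}\ge0 .
\]
Let $\hat z$ and $\hat r$ be the transforms of $\tilde z$ and $\tilde r$. Summing over $h\le 1/\gamma$ with weights $h^{-2}$, we obtain $\oint\Lambda\re\langle\hat z,\hat r\rangle\ge0$. Hence \eqref{eq:inc} and Lemma \ref{lem:filter} yield
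\[
\frac{100}6\oint\Lambda\sigma_*\|\hat z\|^2\le\oint\Lambda\|\hat z\|\,\|\hat v\|
\le\Big(\oint\Lambda\sigma_*\|\hat z\|^2\Big)^{1/2}\Big(\oint\frac{\Lambda}{\sigma_*}\|\hat v\|^2\Big)^{1/2}.
\]
Using both bounds on $\Lambda$, we conclude that
\[
\|\Delta z\|_{[\infty]}^2=\oint\sigma^2\|\hat z\|^2\le\frac{25}{2}\Big(\frac6{100}\Big)^2\oint\frac{\sigma^2}{\sigma_*^2}\|\hat v\|^2
\le\frac1{16}\oint\frac{\sigma^2}{\sigma_*^2}\|\hat v\|^2 .
\]
The lemma follows because $(\sigma/\sigma_*)\|\hat v\|\le\|\hat w\|+100\|\widehat{\Delta y}\|$.
\end{proof}

We now close the loop through the delays. Define
\begin{equation}\label{eq:xi}
\xi=z-y,\qquad \psi=100\gamma\,\xi+r=w-100\,g(q)z,\qquad I_0=\|r_0\|/\sqrt\eps .
\end{equation}
If $\psi(k)$ were zero, $z(k)$ would be an exact proximal step from $y(k)$.

\begin{lem}\label{lem:loop}
Under Assumptions \ref{as:mono} and \ref{as:delay}, for every $K\ge0$,
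\[
\|\Delta z\|_{[K]}\le\tfrac12I_0+40\beta\|\xi\|_{[K]},\qquad
\|\psi\|_{[K]}\le60\ell I_0+4500\,\ell\beta\|\xi\|_{[K]} .
\]
\end{lem}

\begin{proof}
For $k\ge1$,
\[
M_p|w_p(k)|\le\sum_{p'}L_{pp'}\sum_{t=0}^{D_{pp'}-1}|\Delta z_{p'}(k-t)| .
\]
By \eqref{eq:bern}, a shift by $t<D\le1/\gamma$ increases the weighted norm in time by a factor of at most $1.1$. Take this norm in each block, and combine the blocks using Assumption \ref{as:delay}. The times $k\le0$ contribute $I_0$, so
\[
\|w\|_{[K]}\le I_0+1.1\|\Delta z\|_{[K]} .
\]
By \eqref{eq:slow}, $\Delta y=\beta q\xi$, and hence $\|\Delta y\|_{[K]}\le1.1\beta\|\xi\|_{[K]}$. Lemma \ref{lem:gain} now gives $0.725\|\Delta z\|_{[K]}\le I_0/4+27.5\beta\|\xi\|_{[K]}$, which implies the first claim. By \eqref{eq:causal} and Lemma \ref{lem:filter}, $\|gz\|_{[K]}\le1.1\ell\|\Delta z\|_{[K]}$. Thus $\|\psi\|_{[K]}\le I_0+112\ell\|\Delta z\|_{[K]}$, and the second claim follows from the first.
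\end{proof}

It remains to analyze the slowest time scale.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:mono} and \ref{as:delay} hold. For every admissible sequence of delays, Algorithm \ref{alg} has the following properties.

(a) Let Assumption \ref{as:eb} hold, and take $\gamma\le\theta/100$ and $\beta=\gamma/(1000\ell)$. Then there is $z^*\in Z^*$ such that
\[
\|z(k)-z^*\|\le\frac{32}{\beta}\,e^{-\beta k/64}\,\|r_0\|,\qquad k\ge0 .
\]
For the largest admissible $\gamma$, the time constant $64/\beta$ is $O(S\log S)$, where $S=2+1/\theta+D$.

(b) Without Assumption \ref{as:eb}, the choice $\beta=0$ gives
\[
\dist\big(0,\Tcal(z(k))\big)\le100\gamma\dist(z(0),Z^*)+200\,\ell^{3/2}\gamma^{-1/2}e^{-\gamma k/(20\ell)}\|r_0\| .
\]
\end{thm}

\begin{proof}
(a) Take $\eps=\beta/32$. Let $d(k)=\dist(y(k),Z^*)$ and $\phi(k)=\|\psi(k)\|/(100\gamma)$. Fix $k\ge1$, drop it from the notation, and let $y^*\in Z^*$ be nearest to $y$. By Assumption \ref{as:eb} and \eqref{eq:xi},
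\begin{equation}\label{eq:d}
d\le\|\xi\|+\|r\|/\theta\le2\|\xi\|+\phi .
\end{equation}
Since $\langle z-y^*,r\rangle\ge0$, we also have
\[
\langle y-y^*,\xi\rangle=\langle z-y^*,\xi\rangle-\|\xi\|^2\le(d+\|\xi\|)\phi-\|\xi\|^2\le(3\|\xi\|+\phi)\phi-\|\xi\|^2 .
\]
From $y(k+1)=y+\beta\xi$ and $6\|\xi\|\phi\le\frac12\|\xi\|^2+18\phi^2$ we get $d(k+1)^2\le d^2-\frac\beta2\|\xi\|^2+20\beta\phi^2$. By \eqref{eq:d}, $d^2\le8\|\xi\|^2+2\phi^2$, and so
\[
d(k+1)^2\le\rho^2d(k)^2-\tfrac\beta4\|\xi(k)\|^2+21\beta\phi(k)^2 .
\]
Multiply by $\rho^{-2k}$ and sum over $1\le k\le K$. Lemma \ref{lem:loop} gives $\|\phi\|_{[K]}\le0.6\ell I_0/\gamma+0.045\|\xi\|_{[K]}$. Since $42(0.045)^2<1/8$, we obtain
\[
\rho^{-2K}d(K+1)^2+\tfrac\beta8\|\xi\|_{[K]}^2\le d(1)^2+42\beta\,(0.6\ell I_0/\gamma)^2\le16\beta\,(\ell I_0/\gamma)^2 ,
\]
where the last step uses $d(1)\le\|r_0\|/(100\gamma)$. Hence $d(k)\to0$ and $\|\xi\|_{[\infty]}\le12\ell I_0/\gamma$. Lemma \ref{lem:loop} then gives $\|\Delta z\|_{[\infty]}\le I_0$, and by the Cauchy--Schwarz inequality
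\[
\sum_{t>k}\|\Delta z(t)\|\le\frac{I_0\rho^k}{\sqrt\eps}\le\frac{32}\beta e^{-\beta k/64}\|r_0\| .
\]
So $z(k)$ converges at the stated rate. Its limit lies in $Z^*$ because $d(k)\to0$ and $\xi(k)\to0$.

(b) Take $\eps=\gamma/(10\ell)$. Now $y\equiv z(0)$. For $z^*\in Z^*$, monotonicity and \eqref{eq:xi} give
\[
0\le100\gamma\langle z-z^*,r\rangle=\big\langle\psi-r+100\gamma(z(0)-z^*),\,r\big\rangle .
\]
Hence $\|r(k)\|\le100\gamma\|z(0)-z^*\|+\|\psi(k)\|$. Finally, $\|\psi(k)\|\le\rho^k\|\psi\|_{[k]}\le60\ell I_0\rho^k$ by Lemma \ref{lem:loop}.
\end{proof}

We next ask whether other filters could do better. Consider all iterations of the form
\begin{equation}\label{eq:class}
0\in M_p\,\big(G(q)z_p\big)(k)+A_p(z_p(k))+\big(\Psi(q)F_p(z^p)\big)(k),\qquad k\ge1,
\end{equation}
started from a constant history. Here $G$ and $\Psi$ are power series with real, absolutely summable coefficients, with $G(0)>0$, $G(1)=0$ and $\Psi(1)=1$. They may depend on $\theta$. This class allows any step size, momentum of any order, and linear prediction of the delayed term. We say that $G$ has \emph{$n$ time scales} if it is a ratio of polynomials of degree at most $n$. Algorithm \ref{alg} with $\beta>0$ is the case $\Psi=1$ with $\ell+1$ time scales.

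\begin{thm}\label{thm:lower}
There are absolute constants $C,\theta_0>0$ with the following property. Let $\theta\le\theta_0$ and $\rho\in(0,1)$. Suppose that \eqref{eq:class} has error $O(\rho^k)$ on every linear problem with two blocks, $M_p=1$, $L_{11}=L_{22}=0$ and $L_{12}=L_{21}=1/2$ that satisfies Assumptions \ref{as:mono} and \ref{as:eb}, both for constant delay $1$ and for constant delay $2$. Then
\[
1-\rho\le\frac{C\,\theta}{\log(1/\theta)} .
\]
If $G$ has $n$ time scales, then also $1-\rho\le Cn^2\,\theta^{\,1+1/(4n+2)}$.
\end{thm}

\begin{proof}
Put $\eps=1-\rho^2$. We prove both bounds for $\eps$, assuming $\eps\le\theta$. The case $\eps>\theta$ cannot occur, since increasing $\rho$ until $\eps=\theta$ would contradict the first bound when $\theta_0$ is small.

Identify each block with $\mathbb C=\Rset^2$. For $\delta=\pm\frac12$ and $\re\zeta\ge\theta$, take
\[
A_p(z_p)=(\zeta+\ii\delta)z_p,\qquad F_1(z)=-\ii\delta z_2,\qquad F_2(z)=-\ii\delta z_1 .
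\]
The map $F$ is skew, so $A+F$ is $\theta$-strongly monotone and the assumptions hold. Start from $z_1=z_2=1$ with delay $\tau\in\{1,2\}$. The two blocks stay equal. Subtracting the constant history in \eqref{eq:class} gives
\[
\big(H_{\delta,\tau}(q)+\zeta-\theta\big)\,\widehat{\Delta z_1}(q)=-\zeta q,\qquad
H_{\delta,\tau}=G+\theta+\ii\delta(1-\Psi q^\tau).
\]
By hypothesis, $\widehat{\Delta z_1}$ is analytic in $|q|<1/\rho$. So $H_{\delta,\tau}$ extends meromorphically to this disc and never equals $\theta-\zeta$ for $q\ne0$. As $\zeta$ varies, these values fill the closed left half-plane. Also $\re H_{\delta,\tau}(0)>0$. Hence $H_{\delta,\tau}$ has no poles and has positive real part in the disc, and $H_{\delta,\tau}(1)=\theta$.

Using both signs of $\delta$, we see that $\Phi=\re G+\theta$ is harmonic in the disc and satisfies $\Phi\ge\frac12|\im(\Psi q^\tau)|$ for $\tau=1,2$. Since $|\sin\omega|\le|\sin\varphi|+|\sin(\varphi+\omega)|$ for all $\varphi$, it follows that
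\begin{equation}\label{eq:Phi}
\Phi(e^{\ii\omega})\ge\tfrac14|\Psi(e^{\ii\omega})|\,|\sin\omega| .
\end{equation}

The Schwarz--Pick lemma gives
\[
|H_{\delta,\tau}(q)|\le\theta\,\frac{1+t}{1-t},\qquad t=\frac{\rho|1-q|}{|1-\rho^2q|}.
\]
At $q=\rho$ we have $t\le1/3$, so $\Phi(\rho)\le2\theta$. At $q=e^{\ii\omega}$ the bound is at most $4\theta/(1-t^2)\le4\theta(1+\omega^2/\eps^2)$. Therefore, on the interval $\Omega=[\eps,\eps/(6\sqrt\theta)]\subset(0,1]$,
\[
|1-\Psi q|=|H_{1/2,1}-H_{-1/2,1}|\le16\theta\omega^2/\eps^2<\tfrac12 .
\]
By \eqref{eq:Phi}, $\Phi(e^{\ii\omega})\ge\omega/10$ on $\Omega$. The Poisson formula for the unit disc at the point $\rho$, with $|e^{\ii\omega}-\rho|^2\le2\omega^2$ on $\Omega$, now yields
\begin{equation}\label{eq:poisson}
\frac{8\pi\theta}{\eps}\ge\int_\Omega\frac{\Phi(e^{\ii\omega})}{\omega^2}\,d\omega\ge\frac1{10}\log\frac1{6\sqrt\theta}.
\end{equation}
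This proves the first bound.

Suppose that $G$ has $n$ time scales. Then $\Phi(e^{\ii\omega})$ is a ratio of polynomials of degree at most $n$ in $s^2$, where $s=\sin(\omega/2)$. Together they have at most $2n$ roots $a_j$. As $\omega$ runs over $\Omega$, the variable $s$ runs over an interval whose endpoints have ratio at least $1/(7\sqrt\theta)$. Some subinterval with ratio $R_0=(7\sqrt\theta)^{-1/(2n+1)}$ contains none of the numbers $|a_j|^{1/2}$ in its interior. If $R_0<8n^2$, the second bound follows from the first.

Otherwise, shorten this subinterval by a factor $2n$ at each end. On what remains, each $|s^2-a_j|$ is within a factor $1\pm1/(4n^2)$ either of $s^2$ throughout or of $|a_j|$ throughout. Thus $\Phi/s$ is within a factor $2$ of a constant times an odd integer power of $s$. Since $\Phi/s\ge1/5$ at both ends, there is an interval of ratio $2$ at one end on which $\Phi/s\ge cR_0/n^2$, with $c>0$ absolute. Inserting this into the integral in \eqref{eq:poisson} proves the second bound.
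\end{proof}

\begin{remark}
1. The problems in Theorem \ref{thm:lower} satisfy the matrix condition of Assumption \ref{as:delay} with $D=2$. The best rate in the class \eqref{eq:class} on these problems is therefore exactly of order $\theta/\log(1/\theta)$. Inequality \eqref{eq:poisson} is a gain--phase relation in the spirit of Bode \cite{Bode}. The theorem says nothing about methods that use time stamps, time-varying coefficients or matrix-valued filters.

2. Fix a horizon $K$ with $K/\log^2K$ large compared with $D$. In Theorem \ref{thm:main}(b), take $\gamma$ to be a sufficiently large multiple of $(\log^2K)/K$. The residual at time $K$ is then $O((\log^2K)/K)$ times $\dist(z(0),Z^*)+\|r_0\|$. This covers nonsmooth convex problems and monotone games that have no error bound.
\end{remark}

\section{Consensus and optimization over networks}\label{sec:net}
\subsection{Undirected networks}
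Consider a connected undirected graph $\Gcal$ with $N\ge2$ nodes. Link $e$ has delay bound $D_e\ge1$ in each direction, and $D=\max_eD_e$. Node $i$ holds a $\mu$-strongly convex function $f_i$ on $\Rset^d$ with $L$-Lipschitz gradient, and $\kappa=L/\mu$. The nodes seek the minimizer $x^*$ of $\sum_if_i$. Average consensus is the case $f_i(x)=\frac12|x-p_i|^2$, where $p_i$ is the value held by node $i$, and then $\kappa=1$.

Choose link weights $c_e>0$ and set $m_i=1+\sum_{e\ni i}c_eD_e^2$. Let $\bar m\ge\frac1N\sum_im_i$, and let $\lambda>0$ satisfy
\begin{equation}\label{eq:poinc}
\lambda\min_{t\in\Rset^d}\sum_im_i|x_i-t|^2\le\sum_{e=(i,j)}c_e|x_i-x_j|^2\qquad\text{for all }x .
\end{equation}
The best such $\lambda$ is the spectral gap of the Laplacian $L_c$ with link weights $c_e$, relative to the node masses $m_i$. Define
\[
T_{\Gcal}=\sqrt{\bar m/\lambda},\qquad \chi=\sqrt{\mu L/(\bar m\lambda)} .
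\]

We use the usual primal--dual formulation \cite{WE}. Orient the links and let $(Bx)_e=x_i-x_j$ for $e=(i,j)$. There is a block $x_i$ for each node and a block $u_e\in\Rset^d$ for each link, with
\begin{equation}\label{eq:pd}
A_i=\nabla f_i,\quad A_e=0,\quad F(x,u)=(B^Tu,-Bx),\quad M_i=\chi m_i,\quad M_e=\frac2{\chi c_e}.
\end{equation}
One endpoint of $e$ stores $u_e$ and sends it over the link, and the other endpoint sends its own $x_j$. At a node, \eqref{eq:step} is a proximal step on $f_i$, which is an explicit linear update for averaging. We write $\nabla f(x)=(\nabla f_i(x_i))_i$.

\begin{lem}\label{lem:eb}
The problem \eqref{eq:pd} satisfies Assumption \ref{as:mono}, the matrix condition of Assumption \ref{as:delay}, and Assumption \ref{as:eb} with $\theta=1/(9\sqrt\kappa\,T_{\Gcal})$.
\end{lem}

\begin{proof}
The map $F$ is skew, and $Z^*=\{(\1x^*,u):B^Tu=-\nabla f(\1x^*)\}$ is nonempty because $\Gcal$ is connected. The matrix in Assumption \ref{as:delay} is symmetric and bipartite, with entries $D_e\sqrt{c_e/(2m_i)}$ for $i\in e$. Its norm is at most $1$, since for all real $(v_e)$,
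\[
\sum_i\Big(\sum_{e\ni i}D_e\sqrt{\frac{c_e}{2m_i}}\,v_e\Big)^2\le\sum_i\frac12\sum_{e\ni i}v_e^2=\sum_ev_e^2 .
\]

For the error bound, fix $(x,u)$ and let $(\1x^*,u^*)$ be its nearest solution. Put $\tilde x=x-\1x^*$, $\tilde u=u-u^*$, $h=\nabla f(x)-\nabla f(\1x^*)$ and $v=\nabla f(x)+B^Tu=h+B^T\tilde u$. Define
\[
X^2=\sum_im_i|\tilde x_i|^2,\quad U^2=\sum_e\frac{|\tilde u_e|^2}{c_e},\quad P^2=\sum_i\frac{|v_i|^2}{m_i},\quad Q^2=\sum_ec_e|(Bx)_e|^2 .
\]
The distance $d_*$ to $Z^*$ and the norm $r_*$ of the residual satisfy
\[
d_*^2=\chi X^2+2U^2/\chi,\qquad r_*^2=P^2/\chi+\chi Q^2/2 .
\]
Let $E^2=h^T\tilde x$. Strong convexity and smoothness give $E^2\ge\mu|\tilde x|^2$ and $E^2\ge|h|^2/L$. On the other hand,
\[
E^2=v^T\tilde x-\tilde u^TBx\le PX+UQ\le r_*d_* .
\]

Let $t$ attain the minimum in \eqref{eq:poinc} for $\tilde x$. As $m_i\ge1$, we have $\sqrt N|t|\le|\tilde x|+Q/\sqrt\lambda$, and thus
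\[
X\le Q/\sqrt\lambda+\sqrt{N\bar m}\,|t|\le2T_{\Gcal}Q+\sqrt{\bar m/\mu}\,E .
\]
The flow $\tilde u$ has the least value of $U$ among all flows with divergence $v-h$. Hence $\tilde u_e=c_e(B\varphi)_e$ for some $\varphi$, and $U^2=(v-h)^T\varphi$. Applying \eqref{eq:poinc} to $\varphi$ gives
\[
U\le(P+|h|)/\sqrt\lambda\le T_{\Gcal}P+\sqrt{L/\lambda}\,E .
\]
Our choice of $\chi$ makes $\chi\bar m/\mu=L/(\chi\lambda)=\sqrt\kappa\,T_{\Gcal}$. Therefore
\[
d_*\le\sqrt8\,T_{\Gcal}r_*+\big(3\sqrt\kappa\,T_{\Gcal}\,r_*d_*\big)^{1/2}\le\big(\sqrt8+\tfrac32\big)\sqrt\kappa\,T_{\Gcal}r_*+\tfrac12d_* ,
\]
and so $d_*\le9\sqrt\kappa\,T_{\Gcal}r_*$.
\end{proof}

\begin{thm}\label{thm:net}
Run Algorithm \ref{alg} on \eqref{eq:pd} from $x(0)=0$ and $u(0)=0$. Let $\gamma$ be the largest power of $1/2$ not exceeding $\min\{1/(900\sqrt\kappa\,T_{\Gcal}),1/D\}$, and let $\beta=\gamma/(1000\ell)$. For all time-varying delays within the bounds $D_e$,
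\[
|x(k)-\1x^*|\le\frac{32}{\beta\chi}\,e^{-\beta k/64}\,|\nabla f(0)| .
\]
The time constant is $O(S\log S)$ with $S=\sqrt\kappa\,T_{\Gcal}+D$, and the implied constant is absolute.
\end{thm}

\begin{proof}
Combine Theorem \ref{thm:main}(a) and Lemma \ref{lem:eb} with $\|z-z^*\|^2\ge\chi|x-\1x^*|^2$ and $\|r_0\|^2\le|\nabla f(0)|^2/\chi$.
\end{proof}

\begin{remark}
Write $\lambda_2(L_c)$ for the ordinary spectral gap. If $\sum_{e\ni i}c_eD_e^2\le1$ at every node, we can take $\bar m=2$ and $\lambda=\lambda_2(L_c)/2$, so that $T_{\Gcal}=2/\sqrt{\lambda_2(L_c)}$.

1. Given gossip weights with $\sum_{e\ni i}w_e\le1$, the choice $c_e=w_e/D_e^2$ gives $T_{\Gcal}\le2D/\sqrt{\lambda_2(L_w)}$. Up to the logarithm, the order of the time constant is thus never worse than $D\sqrt{\kappa/\lambda_2(L_w)}$, the order for the optimal synchronous method of \cite{Scaman}.

2. The delayed gossip algorithm of \cite{EHM} uses weights $\nu_e$ with $\sum_{e\ni i}\nu_eD_e\le1$, and its guaranteed time constant has order $1/\lambda_2(L_\nu)+D$. The choice $c_e=\nu_e/D_e$ gives $T_{\Gcal}\le2\sqrt{D/\lambda_2(L_\nu)}$. For averaging, this replaces the first term by the geometric mean of the two, again up to the logarithm.
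\end{remark}

\subsection{Clustered and directed networks}
We return to the clustered architecture of \cite{PDN}, with a fixed leader graph. There are $r$ clusters, each with one leader. The largest has $n_*$ nodes, and $b=rn_*/N$ measures the imbalance. Every node is joined to its leader, inside its cluster, by a path whose delay bounds sum to at most $R$. Links between leaders have delay bound $\tau$. They carry a symmetric stochastic matrix $[v_{aa'}]$ whose second largest eigenvalue is $\delta_C<1$.

\begin{cor}\label{cor:cluster}
There are a connected spanning subgraph and weights on it for which Theorem \ref{thm:net} holds with
\[
S=O\Big(\sqrt{\kappa b}\,\Big(R+\frac{\tau}{\sqrt{1-\delta_C}}\Big)\Big).
\]
For $r=1$ the term containing $\tau$ is absent.
\end{cor}

\begin{proof}
Keep the leader links, and keep in each cluster a shortest-path tree for the lengths $D_e$, rooted at the leader. Give a leader link the weight $n_*v_{aa'}/\tau^2$. Give a tree link $e$ with $n_e$ nodes below it the weight $n_e/(RD_e)$. Similar tree weights are used without delays in \cite{OZ}.

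Summing $n_{e'}D_{e'}$ over a tree link $e$ and all links below it gives at most $n_eR$. Hence the nodes below $e$ have total mass at most $3n_e$. In the same way, a cluster with $n_a$ nodes has mass at most $3n_a+n_*\le4n_*$, so we may take $\bar m=4b$.

Let $a(i)$ be the leader of node $i$, and let $t$ be the mean of the leaders' values. The Cauchy--Schwarz inequality along the tree paths and the spectral gap of $[v_{aa'}]$ give
\[
\sum_im_i|x_i-x_{a(i)}|^2\le3R^2\sum_{\text{tree }e}c_e|(Bx)_e|^2,\qquad
\sum_im_i|x_{a(i)}-t|^2\le\frac{4\tau^2}{1-\delta_C}\sum_{\text{leader }e}c_e|(Bx)_e|^2 .
\]
Thus \eqref{eq:poinc} holds with $1/\lambda=8\max\{R^2,\tau^2/(1-\delta_C)\}$. The links that we kept have $D\le\max\{R,\tau\}$.
\end{proof}

For example, consider averaging on a path of $N$ nodes in which one link has delay bound $N$ and the others have delay bound $1$. Corollary \ref{cor:cluster} with $r=1$ gives time constant $O(N\log N)$. Synchronous Chebyshev gossip and the bound of \cite{EHM} both give order at least $N^2$.

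Directed graphs were left open in \cite{PDN}. Theorem \ref{thm:main} applies to a fixed directed graph, although the common limit need not be the average.

\begin{cor}
Let $W$ be an irreducible row-stochastic matrix with stationary distribution $\pi$. Let $s_W$ be the smallest nonzero singular value of $I-W$ in $\ell^2(\pi)$, which is the spectral gap in the sense of \cite{Chat}. With $\bar x_i$ formed as in Algorithm \ref{alg}, run
\[
x_i(k)=\frac{200D\,\bar x_i(k)+\sum_jW_{ij}\,x_j(k-\tau_{ij}(k))}{200D+1},\qquad1\le\tau_{ij}(k)\le D,
\]
with the parameters of Theorem \ref{thm:main}(a) for $\theta=s_W/D$ and the largest admissible $\gamma$. The nodes reach consensus with time constant $O(S\log S)$, where $S=2+D/s_W$.
\end{cor}

\begin{proof}
This is Algorithm \ref{alg} for $A_i(x_i)=\pi_ix_i$, $F_i(x)=-\pi_i\sum_jW_{ij}x_j$ and $M_i=D\pi_i$. The operator $\Tcal=(I-W)/D$ is monotone because $W$ is a contraction in $\ell^2(\pi)$. Stationarity of $\pi$ gives \eqref{eq:local}, and Assumption \ref{as:eb} holds with $\theta=s_W/D$. Finally $s_W\le2$, so $D\le2/\theta$.
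\end{proof}

The nodes do not need to know $\pi$. On the directed ring, $s_W=2\sin(\pi/N)$ and the time constant is $O(ND\log(ND))$. Lazy averaging on the same ring takes order $N^2$ steps even without delays.

\section{Conclusions and future work}
A memory with logarithmically many time scales lets a time-invariant iteration keep an accelerated rate, up to a logarithm, under arbitrarily varying delays with known bounds. The rate comes from passivity, and the eigenvalue that governs it charges each link for its own delay. For general monotone problems and scalar time-invariant filters, the logarithm cannot be removed, and no fixed number of time scales is enough.

The absolute constants in our proofs are large and have not been optimized, and we report no simulations. It remains open whether the logarithm is necessary for averaging itself, whether the method can be tuned without a bound on $T_{\Gcal}$, and how it behaves with quantized messages.

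\begin{thebibliography}{99}
\small
\bibitem{Funada} R. Funada, X. Cai, G. Notomista, M. W. S. Atman, J. Yamauchi, M. Fujita, and M. Egerstedt, ``Coordination of robot teams over long distances,'' \emph{IEEE Control Systems Magazine}, vol. 40, no. 4, 2020.
\bibitem{PDN} T. V. Pham, T. T. Doan, and D. H. Nguyen, ``Distributed two-time-scale methods over clustered networks,'' arXiv:2010.00355, 2020.
\bibitem{AS} R. J. Anderson and M. W. Spong, ``Bilateral control of teleoperators with time delay,'' \emph{IEEE Trans. Automatic Control}, vol. 34, no. 5, 1989.
\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{EHM} M. Even, H. Hendrikx, and L. Massouli\'e, ``Asynchronous speedup in decentralized optimization,'' arXiv:2106.03585.
\bibitem{Cont} M. Even, R. Berthier, F. Bach, N. Flammarion, H. Hendrikx, P. Gaillard, L. Massouli\'e, and A. Taylor, ``Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms,'' in \emph{Proc. NeurIPS}, 2021.
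\bibitem{Dvin} D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin, and A. Gasnikov, ``Accelerated consensus and decentralized optimization over slowly varying networks,'' arXiv:2609.33824, 2026.
\bibitem{Kovalev} D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richt\'arik, ``Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.
\bibitem{TBT} P. Tseng, D. P. Bertsekas, and J. N. Tsitsiklis, ``Partially asynchronous, parallel algorithms for network flow and other problems,'' \emph{SIAM J. Control Optim.}, vol. 28, no. 3, 1990.
\bibitem{ARock} Z. Peng, Y. Xu, M. Yan, and W. Yin, ``ARock: an algorithmic framework for asynchronous parallel coordinate updates,'' \emph{SIAM J. Sci. Comput.}, vol. 38, no. 5, 2016.
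\bibitem{A2BCD} R. Hannah, F. Feng, and W. Yin, ``A2BCD: asynchronous acceleration with optimal complexity,'' in \emph{Proc. ICLR}, 2019.
\bibitem{CE} P. L. Combettes and J. Eckstein, ``Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions,'' \emph{Math. Programming}, vol. 168, 2018.
\bibitem{CFS} E. Chow, A. Frommer, and D. B. Szyld, ``Asynchronous Richardson iterations: theory and practice,'' \emph{Numerical Algorithms}, vol. 87, 2021.
\bibitem{ZF} G. Zames and P. L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol. 6, no. 1, 1968.
\bibitem{BLR} R. Boczar, L. Lessard, and B. Recht, ``Exponential convergence bounds using integral quadratic constraints,'' in \emph{Proc. IEEE CDC}, 2015.
\bibitem{KL} C.-Y. Kao and B. Lincoln, ``Simple stability criteria for systems with time-varying delays,'' \emph{Automatica}, vol. 40, no. 8, 2004.
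\bibitem{Rock} R. T. Rockafellar, ``Monotone operators and the proximal point algorithm,'' \emph{SIAM J. Control Optim.}, vol. 14, no. 5, 1976.
\bibitem{Mann} W. R. Mann, ``Mean value methods in iteration,'' \emph{Proc. Amer. Math. Soc.}, vol. 4, 1953.
\bibitem{LAK} H.-P. Liu, D. L. Anderson, and H. Kanamori, ``Velocity dispersion due to anelasticity; implications for seismology and mantle composition,'' \emph{Geophys. J. R. Astron. Soc.}, vol. 47, 1976.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{Bode} H. W. Bode, \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.
\bibitem{WE} J. Wang and N. Elia, ``Control approach to distributed optimization,'' in \emph{Proc. Allerton Conference}, 2010.
\bibitem{OZ} S. Olesker-Taylor and L. Zanetti, ``Geometric bounds on the fastest mixing Markov chain,'' \emph{Probab. Theory Related Fields}, vol. 188, 2024.
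\bibitem{Chat} S. Chatterjee, ``Spectral gap of nonreversible Markov chains,'' \emph{Ann. Appl. Probab.}, 2025.
\end{thebibliography}
\end{document}
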